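\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}{{\boldsymbol a}}
\newcommand{\cv}{{\boldsymbol c}}
\newcommand{\uv}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\wv}{{\boldsymbol w}}
\newcommand{\xv}{{\boldsymbol x}}
\newcommand{\yv}{{\boldsymbol y}}
\newcommand{\thetav}{{\boldsymbol\theta}}
\newcommand{\gammav}{{\boldsymbol\gamma}}
\newcommand{\xvh}{\widehat{\xv}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
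\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hs}[1]{\|#1\|_{\sf HS}}

\begin{document}

\title{Multilook Coherent Imaging: A Short Proof of the Maximum Likelihood Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coherent imaging systems counter speckle noise by recording several looks at one scene. Chen, Jana, Metzler, Maleki and Jalali considered an $n$-pixel image that obeys a deep image prior with $k$ parameters and is observed through $L$ looks of $m$ measurements each. They proved that the maximum likelihood estimator has mean squared error (MSE) of order at most $nk\log n/(m^2L)+\sqrt{k\log n}/m$.

We give a short, self-contained proof of their theorem from the Gaussian integral, Markov's inequality and the volume bound for nets. We round the estimator upward to a finite set, apply the Bhattacharyya bound to each point of that set, and average the result over the two halves of the sensing matrix in turn. The proof needs no Hanson--Wright inequality, decoupling theorem, perturbation bound for inverses, or estimate of a smallest singular value. It covers every $m\le n$ and every $L$, and it yields the second term in the sharper form $k\log n/m^2$.
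\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem statement}

Under coherent illumination, each pixel of a scene is multiplied by a random factor, called speckle, before the sensor sees it. A multilook system repeats the acquisition with fresh speckle. In the real-valued model analyzed by Chen, Jana, Metzler, Maleki and Jalali \cite{CJMMJ}, the $L$ looks are
\begin{equation}\label{eq:model}
\yv_\ell=AX_o\wv_\ell,\qquad \ell=1,\dots,L.
\end{equation}
The matrix $A\in\reals^{m\times n}$ is known and common to all looks, $X_o=\diag(\xv_o)$ holds the unknown image, and $\wv_\ell\sim\Nc(\mathbf 0,\sigma_w^2I_n)$ is the speckle. Given $A$, an image $\xv$ produces centered Gaussian looks with covariance
\[
S_\xv=\sigma_w^2A\diag(\xv)^2A^\top .
\]
A maximum likelihood estimator (MLE) over a class $\Cc$ of images is therefore a minimizer $\xvh\in\Cc$ of
\begin{equation}\label{eq:f}
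f(\xv)=\log\det S_\xv+\frac1L\sum_{\ell=1}^L\yv_\ell^\top S_\xv^{-1}\yv_\ell .
\end{equation}

Suppose that $\Cc$ is generated by a network with $k$ parameters, as in the Deep Image Prior (DIP) hypothesis \cite{UVL,HH}, and that $A$ is Gaussian with $m<n/(1+\xi_0)$ for a constant $\xi_0>0$. The main theorem of \cite{CJMMJ} states that
\begin{equation}\label{eq:old}
\frac1n\|\xvh-\xv_o\|_2^2\le C_1\left(\frac{n}{m^2}\cdot\frac{k\log n}{L}+\frac{\sqrt{k\log n}}{m}\right)
\end{equation}
with probability at least
\begin{equation}\label{eq:oldprob}
1-C_2\left(e^{-C_3m}+e^{-C_3Ln}+e^{-C_3k\log n}+e^{C_4k\log n-C_3n}\right),
\end{equation}
for some constants $C_1,\dots,C_4>0$. Its proof splits $f$ into a mean and a fluctuation. Both are expressed through the inverses $S_\xv^{-1}$, and much of the work goes into controlling these inverses. The aim of this paper is to reach the same conclusion without that work.

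\subsection{Contributions}

\subsubsection{A shorter proof}
We prove \eqref{eq:old}--\eqref{eq:oldprob} by three short computations and a union bound. The only auxiliary facts are three textbook lemmas, each proved in a few lines in the appendix. No result from the speckle literature is assumed.

\subsubsection{By-products}
The proof requires no gap between $m$ and $n$. It gives the failure probability $e^{-n}+2e^{-k\log n}$, and it replaces the second term of \eqref{eq:old} by its square. A term of this order was obtained earlier for a related model \cite{LYCM}, so our contribution lies in the argument more than in the rate.

\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, and $\hs{\cdot}$ for the Hilbert--Schmidt norm. The square $\xv^2$ is taken entrywise. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. A standard Gaussian matrix has independent $\Nc(0,1)$ entries. A $\delta$-net of a set is a subset that comes within Euclidean distance $\delta$ of every point of the set. The indicator of an event $\Ec$ is $\mathbf 1_\Ec$.

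\subsection{Organization of the paper}

Section~\ref{sec:related} discusses earlier results and the origins of our tools. Section~\ref{sec:main} states the theorem and outlines the argument. Section~\ref{sec:proof} contains the proof, and the appendix proves the auxiliary lemmas.

\section{Related Work}\label{sec:related}

Recovery from undersampled measurements with speckle was first analyzed by Zhou, Jalali and Maleki \cite{ZJM}, for a single look. The multilook model with a DIP was studied in \cite{CHMMJ}, and the bound obtained there was sharpened to \eqref{eq:old} in \cite{CJMMJ}. We keep two features of these works: the image class is replaced by a net, and the error is detected through the off-diagonal entries of $A\diag(\xv^2-\xv_o^2)A^\top$.

Three later papers are close to ours. Xing, Jana and Maleki \cite{XJM} allow additive noise and general $m$. They also prove minimax lower bounds that match the first term of \eqref{eq:old}, under growth conditions and in the worst case over classes with polynomial covering numbers. Liu, Yang, Chen and Maleki \cite[Theorem 1]{LYCM} treat a complex-valued model with additive noise and unknown phase errors. For $m\le n$, the signal part of their bound has the same order as \eqref{eq:new} below. Like that of \cite{CJMMJ}, their proof compares the expected likelihood with its fluctuation. The upper bounds of \cite{XJM,LYCM} are stated in expectation and for polynomially bounded $L$. Finally, Chen, Yang, Liu, Jalali and Maleki \cite[Theorem 2.16]{CYLJM} analyze a different estimator, computed by preconditioned gradient descent. Their bound has no $L$-independent term when $k\log n\lesssim m\le cn$ for a small constant $c$ and $L$ is polynomially bounded. We do not recover that result.

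Our tools are classical. Applying Markov's inequality to the square root of a likelihood ratio is the Bhattacharyya bound \cite{Kailath}. Combining it with a finite family of upper envelopes for the densities is a standard way to analyze maximum likelihood; see Wong and Shen \cite{WS}. Our upward rounding supplies such envelopes. The closest use of this method that we know is by Khanna and Murthy \cite{KM}, who study support recovery in sparse Bayesian learning, where the likelihood has the form \eqref{eq:f}. They combine a net with a Chernoff bound, and bound the R\'enyi divergence from below by the Hilbert--Schmidt distance between covariances. Their net relies on a data-dependent Lipschitz constant, and their guarantees assume a restricted isometry property for a Khatri--Rao product of $A$ with itself. Steps 1 and 3 below take the place of these two ingredients.

The midpoint form of the Gaussian affinity used in Step 2 appears, for example, in \cite[Lemma S2.1]{Sketch}. Lemma~\ref{lem:laplace} is the usual Laplace transform estimate for a Gaussian sketch, as in \cite[Appendix B]{TYUC}. Splitting the indices into two independent groups, as we do in Step 3, is the idea behind decoupling \cite[Section 6.1]{Vershynin}. Because we only need a lower bound on a sum of squares, one fixed split is enough.

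\section{Main Theoretical Result}\label{sec:main}

\subsection{Model and assumptions}

Throughout, $k,L,m,n$ are positive integers with $n\ge2$, and $0<x_{\min}\le x_{\max}$ are constants.

\begin{assumption}[DIP hypothesis]\label{asmp:dip}
The image $\xv_o$ belongs to a fixed set $\Cc\subset[x_{\min},x_{\max}]^n$. There is a map $\thetav\mapsto g_\thetav(\uv)$ from $\reals^k$ to $\reals^n$, $1$-Lipschitz for the Euclidean norms, such that
\[
\Cc\subset\left\{g_\thetav(\uv):\ \|\thetav\|_\infty\le x_{\max}\sqrt{n/k}\right\}.
\]
\end{assumption}

\begin{assumption}[Measurement model]\label{asmp:model}
The matrix $A$ is an $m\times n$ standard Gaussian matrix with $m\le n$. The looks follow \eqref{eq:model} with $\sigma_w>0$, and $A,\wv_1,\dots,\wv_L$ are independent.
\end{assumption}

\begin{remark}
The network input $\uv$ is drawn in advance, and we hold it fixed at a value for which the DIP hypothesis is true, as in \cite{CJMMJ}. Our assumptions are those of that paper with two relaxations. We omit the condition $g_{\mathbf 0}(\uv)=\mathbf 0$, and we replace $m<n/(1+\xi_0)$ by $m\le n$.
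\end{remark}

\subsection{Main theorem and its implications}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asmp:dip} and~\ref{asmp:model} hold. There is a constant $C$, depending only on $x_{\min}$ and $x_{\max}$, with the following property. On an event of probability at least $1-e^{-n}-2e^{-k\log n}$, every $\xvh\in\Cc$ with $f(\xvh)\le f(\xv_o)$ satisfies
\begin{equation}\label{eq:new}
\frac1n\|\xvh-\xv_o\|_2^2\le C\left(\frac{n}{m^2}\cdot\frac{k\log n}{L}+\frac{k\log n}{m^2}\right).
\end{equation}
In particular, the MLE satisfies \eqref{eq:old} with probability at least \eqref{eq:oldprob}, where $C_1=C$, $C_2=2$ and $C_3=C_4=1$.
\end{theorem}

\begin{remark}
The last sentence is the main theorem of \cite{CJMMJ}, over its whole range of $k,L,m,n$. The first part applies to all feasible points that fit the data at least as well as $\xv_o$. It therefore does not depend on the existence or the choice of an exact minimizer.
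\end{remark}

\subsection{Key steps in the proof of Theorem \ref{thm:main}}

We bound directly the probability that a wrong image fits the data almost as well as the true one.
\begin{enumerate}
\item We round $\xvh$ \emph{upward} to a point $\vv$ of a finite set. Raising the pixels enlarges $S_\xv$, so the data term of $f$ can only decrease, while the log-determinant barely moves. Hence $f(\vv)\le f(\xv_o)+2/n$, whatever the data are.
\item For fixed $\vv$ and $A$, the Bhattacharyya bound shows that the probability of this inequality decays exponentially in $\hs{ADA^\top}^2$, where $D$ is proportional to $\diag(\vv^2-\xv_o^2)$.
\item We average this exponential over $A$. An off-diagonal block of $ADA^\top$ is linear in each half of $A$, so the average reduces to two Gaussian integrals.
\item A union bound over $\vv$ finishes the proof.
\end{enumerate}
Table~\ref{tab:compare} shows what each step replaces.

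\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both also use a net and an upper bound on $\|A\|_2$.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.27\textwidth}}
\toprule
\textbf{Task} & \textbf{Proof in \cite{CJMMJ}} & \textbf{This paper}\\
\midrule
Passing to the net & Perturbation bounds for inverses, the smallest singular value of $A$, a $\chi^2$ tail bound for the speckle & Monotonicity (Step 1)\\
Randomness of the speckle & Curvature of the expected likelihood, Hanson--Wright, a quadratic inequality, a comparison of inverse covariances with covariances & Markov's inequality and a determinant identity (Step 2)\\
Randomness of $A$ & The decoupling theorem for $U$-statistics, two more uses of Hanson--Wright & Two Gaussian integrals (Step 3)\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

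\subsection{Auxiliary lemmas}

We use the Gaussian integral: for a positive definite $r\times r$ matrix $Q$,
\begin{equation}\label{eq:gauss}
(2\pi)^{-r/2}\int_{\reals^r}e^{-\yv^\top Q\yv/2}\,d\yv=(\det Q)^{-1/2}.
\end{equation}
The following three facts are standard; see \cite[Chapter 4]{Vershynin} for the first and the third. Their proofs are in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:net}
For $\delta>0$, every subset of a Euclidean ball of radius $R$ in $\reals^k$ has a $\delta$-net with at most $(1+2R/\delta)^k$ points.
\end{lemma}

\begin{lemma}\label{lem:laplace}
Let $G$ be an $r\times n$ standard Gaussian matrix, and let $B$ be a fixed matrix with $n$ rows and $\|B\|_2\le1$. Then
\[
\EE\exp\left(-\tfrac12\hs{GB}^2\right)\le\exp\left(-\tfrac r4\hs{B}^2\right).
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $A$ be an $m\times n$ standard Gaussian matrix with $m\le n$, and let $K=48$. The event $\Ec=\{\|A\|_2^2\le Kn\}$ has probability at least $1-e^{-n}$.
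\end{lemma}

\subsection{Details of proof of Theorem \ref{thm:main}}

The MSE never exceeds $x_{\max}^2$, and we will take $C\ge2x_{\max}^2$. Then \eqref{eq:new} is trivial for $m=1$, so we assume $m\ge2$. Almost surely $A$ has rank $m$, and then $S_\xv$ is positive definite for every $\xv$ with positive entries. Put
\[
\kappa=\frac{x_{\max}}{x_{\min}},\qquad s=\min\{L,n\},\qquad \lambda=\frac{s}{(2Kn)^2},
\]
and note that $\lambda Kn\le1$.

\subsubsection{Rounding upward}

We construct a deterministic set $\Vc\subset[x_{\min},x_{\max}]^n$ with $|\Vc|\le(5\kappa n^3)^k$ such that, for each $\xv\in\Cc$, some $\vv\in\Vc$ satisfies
\begin{equation}\label{eq:round}
\|\vv-\xv\|_\infty\le\frac{x_{\max}}{n^2}\qquad\text{and}\qquad f(\vv)\le f(\xv)+\frac2n .
\end{equation}

Let $\delta=x_{\min}/(2n^2)$. By Assumption~\ref{asmp:dip}, $\Cc$ is a $1$-Lipschitz image of a subset of the Euclidean ball of radius $x_{\max}\sqrt n$ in $\reals^k$. By Lemma~\ref{lem:net}, $\Cc$ therefore has a $\delta$-net with at most $(1+4\kappa n^{5/2})^k\le(5\kappa n^3)^k$ points. Replace each point $\cv$ of this net by the vector $\vv$ with entries $v_i=\min\{c_i+\delta,x_{\max}\}$, and call the resulting set $\Vc$.

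If $\xv\in\Cc$ and $\|\xv-\cv\|_2\le\delta$, then $x_i\le v_i\le x_i+2\delta\le(1+n^{-2})x_i$ for every $i$. This gives the first part of \eqref{eq:round}, and also
\begin{equation}\label{eq:order}
S_\xv\preceq S_\vv\preceq(1+n^{-2})^2S_\xv .
\end{equation}
By the left inequality, $\yv^\top S_\vv^{-1}\yv\le\yv^\top S_\xv^{-1}\yv$ for every $\yv$. By the right inequality, $\log\det S_\vv\le\log\det S_\xv+2m/n^2$. Since $m\le n$, the second part of \eqref{eq:round} follows.

\subsubsection{Upper bounding the probability of a good fit, given $A$}

Fix $\vv\in\Vc$, write $S_o=S_{\xv_o}$, and define
\[
\Fc_\vv=\left\{f(\vv)\le f(\xv_o)+\frac2n\right\},\qquad D=\frac{\diag(\vv^2-\xv_o^2)}{x_{\max}^2}.
\]
Note that $\|D\|_2\le1$. We show that
\begin{equation}\label{eq:cond}
\PP(\Fc_\vv\mid A)\le2\exp\left(-\frac\lambda4\hs{ADA^\top}^2\right)\qquad\text{on }\Ec .
\end{equation}

Given $A$, the joint density of the looks under an image $\xv$ is $p_\xv=(2\pi)^{-mL/2}e^{-Lf(\xv)/2}$. Thus $\Fc_\vv$ is the event $\sqrt{p_\vv/p_{\xv_o}}\ge e^{-L/(2n)}$. By Markov's inequality,
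\[
\PP(\Fc_\vv\mid A)\le e^{L/(2n)}\int\sqrt{p_\vv\,p_{\xv_o}}=\left(e^{1/(2n)}\rho\right)^L,
\]
where $\rho$ is the same integral for a single look. A probability can only grow when raised to the power $s/L\le1$. Since $s\le n$, we obtain
\begin{equation}\label{eq:markov}
\PP(\Fc_\vv\mid A)\le\left(e^{1/(2n)}\rho\right)^s\le2\rho^s .
\end{equation}

To compute $\rho$, put
\[
T=\tfrac12(S_\vv+S_o),\qquad M=\tfrac12T^{-1/2}(S_\vv-S_o)T^{-1/2}.
\]
Applying \eqref{eq:gauss} with $Q=\frac12(S_\vv^{-1}+S_o^{-1})=S_\vv^{-1}TS_o^{-1}$ gives
\[
\rho=(\det S_\vv\det S_o)^{-1/4}(\det Q)^{-1/2}=\frac{(\det S_\vv\det S_o)^{1/4}}{(\det T)^{1/2}} .
\]
The matrices $I+M=T^{-1/2}S_\vv T^{-1/2}$ and $I-M=T^{-1/2}S_oT^{-1/2}$ are positive definite, so the eigenvalues $\mu_j$ of $M$ lie in $(-1,1)$. Hence
\begin{equation}\label{eq:rho}
\rho^4=\det(I+M)\det(I-M)=\prod_{j=1}^m(1-\mu_j^2)\le e^{-\hs{M}^2}.
\end{equation}
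Finally,
\[
\sigma_w^2x_{\max}^2\hs{ADA^\top}=\hs{S_\vv-S_o}=2\hs{T^{1/2}MT^{1/2}}\le2\|T\|_2\hs{M}.
\]
On $\Ec$ we have $\|T\|_2\le\sigma_w^2x_{\max}^2Kn$, and therefore $\hs{M}\ge\hs{ADA^\top}/(2Kn)$. Together with \eqref{eq:markov} and \eqref{eq:rho}, this proves \eqref{eq:cond}.

\subsubsection{Averaging over $A$}

Let $A_1$ consist of the first $m_1=\lfloor m/2\rfloor$ rows of $A$, and let $A_2$ consist of the other $m_2=\lceil m/2\rceil$ rows. These two matrices are independent, and $m_1m_2\ge2m^2/9$ because $m\ge2$. The off-diagonal blocks of $ADA^\top$ are $A_2DA_1^\top$ and its transpose, so
\[
\hs{ADA^\top}^2\ge2\hs{A_2DA_1^\top}^2 .
\]
Also, $\Ec$ is contained in the event $\Ec_1=\{\|A_1\|_2^2\le Kn\}$, which depends on $A_1$ alone. By \eqref{eq:cond},
\begin{align}
\PP(\Fc_\vv\cap\Ec)
&\le2\,\EE\left[\mathbf 1_{\Ec_1}\exp\left(-\frac\lambda2\hs{A_2DA_1^\top}^2\right)\right]\notag\\
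&\overset{\rm(a)}{\le}2\,\EE\exp\left(-\frac{\lambda m_2}{4}\hs{A_1D}^2\right)\notag\\
&\overset{\rm(b)}{\le}2\exp\left(-\frac{\lambda m_1m_2}{8}\hs{D}^2\right)
\le2\exp\left(-\frac{\lambda m^2}{36}\hs{D}^2\right).\label{eq:average}
\end{align}
For (a), condition on $A_1$ and apply Lemma~\ref{lem:laplace} with $G=A_2$ and $B=\sqrt\lambda\,DA_1^\top$. This is allowed because $\|B\|_2^2\le\lambda Kn\le1$ on $\Ec_1$. Then drop the indicator. For (b), apply the same lemma with $G=A_1$ and $B=\sqrt{\lambda m_2/2}\,D$, for which $\|B\|_2^2\le\lambda n\le1$.

\subsubsection{Combining the results}

Since $|v_i^2-x_{o,i}^2|\ge2x_{\min}|v_i-x_{o,i}|$, inequality \eqref{eq:average} gives
\begin{equation}\label{eq:single}
\PP(\Fc_\vv\cap\Ec)\le2\exp\left(-\frac{sm^2\|\vv-\xv_o\|_2^2}{C_0n^2}\right),\qquad C_0=(6K\kappa x_{\max})^2 .
\end{equation}
Let $t=k\log(5\kappa n^4)$, and call $\vv\in\Vc$ \emph{far} if $\|\vv-\xv_o\|_2^2>C_0n^2t/(sm^2)$. By Lemma~\ref{lem:norm} and \eqref{eq:single},
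\[
\PP\Big(\bigcup_{\vv\text{ far}}\Fc_\vv\Big)\le\PP(\Ec^c)+2|\Vc|e^{-t}\le e^{-n}+2e^{-k\log n}.
\]
Suppose that this union does not occur, and let $\xvh\in\Cc$ satisfy $f(\xvh)\le f(\xv_o)$. Choose $\vv\in\Vc$ for $\xvh$ as in \eqref{eq:round}. Then $\Fc_\vv$ occurs, so $\vv$ is not far. Consequently,
\[
\frac1n\|\xvh-\xv_o\|_2^2\le\frac2n\|\vv-\xv_o\|_2^2+2\|\vv-\xvh\|_\infty^2\le\frac{2C_0t}{m^2}\cdot\frac ns+\frac{2x_{\max}^2}{n^4}.
\]
We have $n/s\le n/L+1$. Because $n\ge2$ and $m\le n$, we also have $t\le\log_2(80\kappa)\,k\log n$ and $n^{-4}\le k\log n/m^2$. This proves \eqref{eq:new} with
\[
C=2C_0\log_2(80\kappa)+2x_{\max}^2 .
\]

It remains to deduce the last sentence of the theorem, for any $m\ge1$. The MLE satisfies $f(\xvh)\le f(\xv_o)$ because $\xv_o\in\Cc$. If $k\log n\le m^2$, then $k\log n/m^2\le\sqrt{k\log n}/m$, so \eqref{eq:new} implies \eqref{eq:old} with $C_1=C$. If $k\log n>m^2$, then the right side of \eqref{eq:old} exceeds $x_{\max}^2$, and the bound holds trivially. Since $e^{-n}\le e^{-m}$, our probability is at least \eqref{eq:oldprob} with $C_2=2$ and $C_3=C_4=1$. \hfill$\square$

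\begin{remark}[Additive noise]
Suppose that each look also contains independent $\Nc(\mathbf 0,\sigma_z^2I_m)$ noise, and add $\sigma_z^2I_m$ to $S_\xv$ in \eqref{eq:f}. Relation \eqref{eq:order} remains true and $S_\vv-S_o$ is unchanged. The bound on $\|T\|_2$ grows by a factor of at most $\eta=1+\sigma_z^2/(n\sigma_w^2x_{\max}^2)$. The same proof, with $\lambda/\eta^2$ in place of $\lambda$, gives \eqref{eq:new} with $C\eta^2$ in place of $C$.
\end{remark}

\section{Conclusion}

We have given an elementary proof of the MSE bound of \cite{CJMMJ} for multilook coherent imaging. Two properties of the model keep it short. The covariance of a look is monotone in the image, which makes the passage to a net deterministic. An off-diagonal block of that covariance is bilinear in two independent Gaussian matrices, which lets us average the Bhattacharyya bound over the sensing matrix by direct integration.

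\appendices

\section{Technical results}\label{app:technical}

\subsection{Proof of Lemma \ref{lem:net}}

Consider points of the set whose pairwise distances exceed $\delta$. The balls of radius $\delta/2$ around them are disjoint and lie in a ball of radius $R+\delta/2$. Comparing volumes shows that there are at most $(1+2R/\delta)^k$ such points. A maximal family of this kind is a $\delta$-net. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:laplace}}

Let $\gammav_1^\top,\dots,\gammav_r^\top$ be the rows of $G$, so that $\hs{GB}^2=\sum_j\gammav_j^\top BB^\top\gammav_j$. By independence and \eqref{eq:gauss} with $Q=I_n+BB^\top$, the expectation equals $\det(I_n+BB^\top)^{-r/2}$. The eigenvalues of $BB^\top$ lie in $[0,1]$ and sum to $\hs{B}^2$. The claim follows because $\log(1+\mu)\ge\mu/2$ for $\mu\in[0,1]$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:norm}}

By Lemma~\ref{lem:net}, the unit sphere of $\reals^m$ has a $\frac12$-net $\Uc$ with $|\Uc|\le5^m\le5^n$. The triangle inequality gives $\|A\|_2\le\max_{\av\in\Uc}\|A^\top\av\|_2+\frac12\|A\|_2$. Hence $\|A\|_2^2>48n$ forces $\|A^\top\av\|_2^2>12n$ for some $\av\in\Uc$. Each $A^\top\av$ has the law $\Nc(\mathbf 0,I_n)$, so \eqref{eq:gauss} with $Q=I_n/2$ gives $\EE\exp(\|A^\top\av\|_2^2/4)=2^{n/2}$. By Markov's inequality and a union bound,
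\[
\PP(\Ec^c)\le5^n\,2^{n/2}e^{-3n}\le e^{-n},
\]
since $5\sqrt2<e^2$. \hfill$\square$

\end{document}
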